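# Undecidability in the queue with impatience: case of three or more servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the FCFS queue with $S$ servers and impatient customers. Inter-arrival times equal 1, and service and patience times take finitely many values in $\mathbb Z+\alpha\mathbb Z$, where $\alpha$ is any fixed irrational number. For $S\ge4$, we show that it is undecidable whether a periodic input admits a stationary workload on some extension of the probability space. We then consider random concatenations of two finite lists of customers. For $S\ge3$, the existence of a stationary workload on the original space is undecidable. For $S\ge4$, no algorithm even separates the queues that couple from those having no stationary workload on any extension. We also give, for each $S\ge2$, an explicit periodic input with constant patience and no stationary workload.

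## 1 Introduction

In the stationary ergodic approach to queues, a steady state is a solution of a pathwise equation $W\circ\theta=\varphi(W)$. Loynes's scheme [12] solves it when $\varphi$ is monotone and continuous, and the theory of Borovkov and Foss [5] solves it when there are renovating events. Otherwise one looks for a *weak* solution, defined on an extension of the probability space [1, 7, 11, 16]. For loss systems, weak solutions exist without any arithmetic assumption on the input [7, 11].

The queue with impatient customers is a basic non-monotone model. Its stability was studied for one server in [2] under independence assumptions, and in [15, 16] for stationary ergodic input. Moyal [17] treats $S$ servers under the First Come, First Served (FCFS) rule, and proves two results for general ergodic input. Under a renovation condition, there is a unique stationary workload [17, Theorem 1]. If service and inter-arrival times lie in a common lattice, there is a weak solution [17, Theorem 2].

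Impatience prevents the workload from growing. One may therefore expect that the lattice assumption can be removed, and that the renovation condition can be sharpened to an exact criterion, at least for simple inputs. We show that neither is possible. Take unit inter-arrival times, and enlarge the lattice $\mathbb Z$ by a single irrational number. Then:

- For $S\ge4$ and periodic input, the existence of a weak solution is undecidable (Theorem 1).
- For $S\ge3$ and inputs built from two finite lists of customers by coin tossing, the existence of a solution on the original space is undecidable (Theorem 2).
- For $S\ge4$ and the same class of inputs, no algorithmic condition is both necessary for coupling and sufficient for the existence of a weak solution (Theorem 3 and Corollary 1).
- A periodic input always has a weak solution if $S=1$, but need not have one if $S\ge2$ (Theorem 4). For instance, two servers with patience 2 and service times alternating between $2$ and $\sqrt5$ have no stationary regime.

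Undecidability of stability is known for constrained random walks and multiclass queueing systems, by Gamarnik [8] and Gamarnik and Katz [9]. There the program is written into the transition rules or into the routing and scheduling, and the counters are unbounded coordinates or queue lengths. Here the system is one fixed FCFS station, the workload is bounded, and only the input varies. The known results for piecewise affine maps, such as [4], use dilations, whereas a queue can only translate, sort and truncate its workloads.

We borrow two ideas. Miller [13] used irrational constants to store counters in the bounded clocks of a timed automaton. The coding of a counter machine by multiplications is due to Minsky [14] and Conway [6]. Timed automata can test equalities, while the queue only tests half-open intervals, so we need a different counter. We must also control all initial states, since any of them could carry a stationary regime.

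## 2 Preliminary

### 2.1 Main notation

For $u\in\mathbb R^S$, let $\overline u$ be its nondecreasing rearrangement. Positive parts $u^+$ and maxima $u\vee v$ are taken coordinatewise. Put $\mathbf e_1=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Let $E$ be the set of nondecreasing vectors of $\mathbb R_+^S$, and $E_L=\{u\in E:u(S)\le L\}$.

We fix an irrational number $\alpha$ and put $G=\mathbb Z+\alpha\mathbb Z$. Algorithms handle an element of $G$ through its two integer coefficients. For $x\in\mathbb T=\mathbb R/\mathbb Z$, let $\langle x\rangle$ be its representative in $(0,1]$. In particular $\langle0\rangle=1$.

### 2.2 Stochastic recursions

Let $(c_n)_{n\in\mathbb Z}$ be a stationary ergodic input on its canonical space, with shift $\theta$. Let $\varphi_c:E\to E$ be measurable maps.

**Definition 1.** A *solution* is an $E$-valued measurable function $W$ of the input such that $W\circ\theta=\varphi_{c_0}(W)$ a.s.

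A *weak solution* is a stationary sequence $(c_n,W_n)_{n\in\mathbb Z}$, on any probability space, such that $(c_n)$ has the law of the input and $W_{n+1}=\varphi_{c_n}(W_n)$ a.s.

The recursion *couples* if it has a solution $W$ with the following two properties. Every weak solution satisfies $W_n=W\circ\theta^n$ a.s. For each $K$, almost surely, $\varphi_{c_{-1}}\circ\dots\circ\varphi_{c_{-n}}$ equals $W$ on all of $E_K$ for all large $n$.

A weak solution is thus a solution on a stationary extension, as in [17]. We often use the following fact: *a stationary real sequence that is a.s. nonincreasing is a.s. constant in time.* To see it, compare the expectations of the arctangents of two consecutive terms.

### 2.3 Counter machines

A *two-counter machine* is a finite list of lines acting on two nonnegative integers. A line does one of three things:

- it increments a counter and jumps to a given line;
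- it tests whether a counter is zero, decrements it if it is not, and jumps according to the outcome;
- it halts.

The machine starts on its first line with both counters zero. By Minsky's theorem [14, Chapter 14], no algorithm decides whether a given two-counter machine halts.

## 3 The FCFS queue with $S$ servers and impatience

### 3.1 The model

Customer $n$ arrives at time $n$ and is described by $c_n=(\sigma_n,D_n)$, her service and patience times. As in [17], she is served if and only if her offered waiting time is at most $D_n$, and a service that has begun is completed.

A *word* is a finite list $w=c_0\cdots c_{p-1}$ of customers. It is a *$G$-word* if all $\sigma_n$ and $D_n$ belong to $G$, with $\sigma_n\ge1$ and $D_n\ge0$.

Let $w_0,w_1$ be words of the same length $p$, and let $\varepsilon=(\varepsilon_k)_{k\in\mathbb Z}$ be independent fair bits. Concatenate the words $w_{\varepsilon_k}$, and put the origin at position $U$ of $w_{\varepsilon_0}$, where $U$ is independent of $\varepsilon$ and uniform on $\{0,\dots,p-1\}$. We call the result the *input generated by $(w_0,w_1)$*. It is a function of a stationary irreducible finite Markov chain, hence stationary and ergodic. When $w_0=w_1=w$, it is the *periodic input generated by $w$*. These inputs satisfy the standing assumptions of [17].

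### 3.2 Workload vector

The ordered workloads seen at arrivals follow the recursion of [17, Section 3.2], driven by
$$\varphi_{(\sigma,D)}(u)=\overline{\big[u+\sigma 1_{\{u(1)\le D\}}\mathbf e_1-\mathbf 1\big]^+}.$$
For a word $w=c_0\cdots c_{p-1}$, put $\varphi_w=\varphi_{c_{p-1}}\circ\dots\circ\varphi_{c_0}$.

We will compute $\varphi_w(u)$ in absolute time. Server $i$ has a *release time* $r(i)$, initially $u(i)$, and customer $n$ has the *deadline* $n+D_n$. She is served if and only if the smallest release time is at most her deadline. In that case this release time, say $t$, becomes $(t\vee n)+\sigma_n$. At the end, $\varphi_w(u)=\overline{(r-p\mathbf 1)^+}$.

Call a word of length $p$ *$L$-bounded* if $n+D_n+\sigma_n\le p+L$ for $0\le n<p$. Concatenation preserves this property.

**Lemma 1.** *If $w$ is $L$-bounded of length $p$, then $\varphi_w(u)(S)\le(u(S)-p)\vee L$. Hence a stationary sequence $(V_k)$ in $E$, in which each term is the image of the previous one under an $L$-bounded word, lies in $E_L$ a.s.*

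*Proof.* A release time modified by customer $n$ becomes at most $n+D_n+\sigma_n$, which gives the inequality. The stationary sequence $Y_k=(V_k(S)-L)^+$ then satisfies $Y_{k+1}\le(Y_k-1)^+$. It is therefore constant in time, and equal to zero. ∎

A *block solution* is a stationary sequence $(\varepsilon_k,V_k)_{k\in\mathbb Z}$, with the $\varepsilon_k$ independent fair bits, such that $V_{k+1}=\varphi_{w_{\varepsilon_k}}(V_k)$ a.s.

**Lemma 2.** *The input generated by $(w_0,w_1)$ has a weak solution if and only if there is a block solution. If it has a solution, there is a block solution in which $V_0$ is a function of $\varepsilon$.*

*Proof.* Given a weak solution, draw $(\varepsilon,U)$ from its conditional law given $(c_n)$, conditionally independently of $(W_n)$. The joint law is shift-invariant. Condition on $U=0$ and put $V_k=W_{kp}$. This is a block solution, and $V_0$ is a function of $\varepsilon$ if $W_0$ is a function of the input. Conversely, given a block solution, fill in the intermediate workloads and shift the origin by an independent uniform $U$. ∎

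## 4 Main results

In the next three theorems, $S$ and $\alpha$ are fixed, and $\mathcal C$ denotes a two-counter machine.

**Theorem 1.** *Let $S\ge4$. There is an algorithm which, given $\mathcal C$, outputs a $G$-word whose periodic input has a weak solution if and only if $\mathcal C$ halts.*

**Theorem 2.** *Let $S\ge3$. There is an algorithm which, given $\mathcal C$, outputs two $G$-words of equal length such that, for the input they generate:*

1. *if $\mathcal C$ halts, the queue couples;*
2. *otherwise there is a weak solution, but no solution.*

**Theorem 3.** *Let $S\ge4$. There is an algorithm which, given $\mathcal C$, outputs two $G$-words of equal length such that, for the input they generate:*

1. *if $\mathcal C$ halts, the queue couples;*
2. *otherwise there is no weak solution.*

Minsky's theorem now gives the undecidability results announced above. In particular, Theorem 3 yields the following limit on stability criteria.

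**Corollary 1.** *Let $S\ge4$. Consider any property of pairs of $G$-words of equal length that holds whenever the queue couples, and fails whenever there is no weak solution. No algorithm decides this property.*

**An explicit example.** Non-existence itself needs only two servers and two customer types.

**Theorem 4.**

1. *If $S=1$, every periodic input has a weak solution.*
2. *Let $S\ge2$, and let $s\in(S,S+1)$ be irrational. The periodic input with patience $D\equiv S$, whose period consists of $S-1$ service times equal to $S$ followed by one equal to $s$, has no weak solution.*

Assertion 1 is included for contrast. It is essentially the existence of invariant measures for interval translation maps, due to Kryzhevich [10]. In assertion 2, the load can be arbitrarily close to $S$.

Our inputs are strongly dependent, so these results do not concern the independent case of [17, Theorem 3]. The proofs use the convention of [17] that a customer whose wait equals her patience is served. We do not know whether the existence of weak solutions for periodic input is decidable when $S\in\{2,3\}$, nor whether Theorem 2 extends to $S\le2$.

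## 5 Proofs

Throughout Sections 5.1 and 5.2, $S\ge2$.

### 5.1 Realizing piecewise translations

Let $L\ge S$ be an integer. Partition $[0,L]$ into intervals $[0,b_1],(b_1,b_2],\dots,(b_{m-1},L]$ with endpoints in $G$, allowing $b_1=0$. A *box* is a product of $S$ such intervals. A *box translation* is a map $F:[0,L]^S\to\mathbb R^S$ which, for some such partition, is a translation by a vector of $G^S$ on each box. Put $\iota=(0,1,\dots,S-1)$.

**Proposition 1.** *Let $F$ be a box translation all of whose coordinates are at most $L$. For every large enough $p$, there is an $L$-bounded $G$-word $w$ of length $p$ such that*
$$\varphi_w(u)=\overline{F(u\vee\iota)^+},\qquad u\in E_L .$$

*Proof.* **Step 1: decomposition into gates.** A *step function* will mean a left-continuous step function on $\mathbb R$ with finitely many jumps, whose jump points and values lie in $G$. We use two kinds of gates, each changing one coordinate:

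- *unary:* $v(i)\leftarrow v(i)+f(v(i))$, where $f$ is a step function;
- *binary:* $v(j)\leftarrow v(j)+s1_{\{v(i)>b\}}$, where $i\ne j$ and $s,b\in G$.

Binary gates and one constant unary gate can add any step function of $v(i)$ to $v(j)$, for $j\ne i$.

Let $J(x)\in\{0,\dots,m-1\}$ be the index of the interval containing $x$. The integer $\nu=\sum_i m^{i-1}J(v(i))$ identifies the box containing $v$. Add $(L+1)\nu$ to $v(1)$ one term at a time, starting with the term $i=1$.

The first coordinate now lies in $[(L+1)\nu,(L+1)\nu+L]$. These intervals are disjoint and have integer endpoints. So $\nu$, and each coordinate of the translation vector $t$ of the box, is a step function of the new first coordinate. Add $t(j)$ to $v(j)$ for each $j\ge2$, and finally add $t(1)-(L+1)\nu$ to the first coordinate. The result is $F(v)$.

Choose an integer $H\ge L$ bounding in absolute value all jump points and values in these gates, and all coordinates of all intermediate vectors as $v$ ranges over $[0,L]^S$.

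**Step 2: storing a vector.** Write $[d;\sigma]$ for a customer with deadline $d$ and service time $\sigma$. The number $n_0$ of customers used below, before the final padding, depends only on the list of gates. Fix an integer $M>n_0+2H$.

A *layout* is a vector $a=(a_1,\dots,a_S)$ of distinct positive integers. We say that $v\in[-H,H]^S$ is *stored in $a$* if server $i$ has release time $a_iM+v(i)$ for every $i$. The servers are then ordered as the $a_i$ are.

Begin the word with $[L;M],[L;2M],\dots,[L;SM]$. The $i$-th of these customers arrives at time $i-1$ and is served by the server with release time $u(i)$. This stores $u\vee\iota$ in the layout $(1,\dots,S)$.

From then until the padding, all release times and all deadlines will be at least $M-H>n_0$. Hence patience times are positive and no server idles. A served customer simply adds her service time to the smallest release time.

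If $\min a'>\max a$, we pass from layout $a$ to layout $a'$ with the $S$ customers
$$[a_iM+H;\,(a_i'-a_i)M],$$
listed by increasing $a_i$. Each is served by the intended server, because the servers already moved lie beyond all the others.

**Step 3: performing a gate.** First pass to a layout $a$ with entries $A+1,\dots,A+S$, for some $A$, such that $a_i=A+1$ and, for a binary gate, $a_j=A+2$.

For a unary gate, let $f$ have jump points $\gamma_1<\dots<\gamma_{\ell-1}$ and successive values $s_1,\dots,s_\ell$, and put $\gamma_\ell=H$. Send the customers
$$[a_iM+\gamma_k;\,SM+s_k],\qquad k=1,\dots,\ell .$$
The first one with $v(i)\le\gamma_k$ is served by server $i$, and all the others are lost. This performs the gate, and $a_i$ increases by $S$.

For a binary gate, send the three customers
$$[a_iM+b;\,SM],\qquad[a_jM+H;\,SM],\qquad[a_jM+H;\,SM+s].$$
If $v(i)\le b$, the first is served by server $i$, the second by server $j$, and the third is lost. If $v(i)>b$, the first is lost, the second is served by server $i$, and the third by server $j$. This performs the gate, and $a_i,a_j$ both increase by $S$.

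In both cases, the new layout does not depend on $v$.

**Step 4: unloading.** After all the gates, $F(u\vee\iota)$ is stored in a known layout $a$. For $p\ge(\max a+1)M$, send the customers $[a_iM+L;\,p-a_iM]$ by increasing $a_i$. As $F\le L$, each is served by the intended server. The release times become $p\mathbf 1+F(u\vee\iota)$.

Pad the word to length $p$ with customers having $\sigma=1$ and $D=0$. They can only use an idle server, and they leave by time $p$, so they do not affect the workload at time $p$.

All service times are at least 1, and all data lie in $G$. Deadline plus service time equals $p+L$ for the unloading customers and is at most $p$ for the padding. For the other customers it does not depend on $p$. Hence the word is $L$-bounded for large $p$. ∎

### 5.2 Programs on the circle

Let $Q$ be a finite set of *control states*, and let $X=Q\times\mathbb T^S$. The coordinates in $\mathbb T^S$ are called *registers*. Cut $\mathbb T$ into finitely many arcs $(b,b']$ with endpoints in $G$. A *case* specifies a control state and an arc for each register.

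An *instruction* is a map $X\to X$ which, in each case, moves to a prescribed control state and performs one prescribed operation among the following:

- a *shift* $x\leftarrow x+t$, with $t\in G^S$ (possibly zero);
- a *reset* $x(i)\leftarrow0$;
- a *sort* of $(x(i),x(j))$, which exchanges the two registers if $\langle x(i)\rangle>\langle x(j)\rangle$.

A *program* is a finite composition of instructions.

**Proposition 2.** *Let $T_0,T_1$ be programs on $X$. There are an integer $L$, two $L$-bounded $G$-words $w_0,w_1$ of equal length, and measurable maps $\pi:E_L\to X$ and $\psi_0,\psi_1:X\to E_L$ such that*
$$\varphi_{w_e}=\psi_e\circ\pi\ \text{ on }E_L,\qquad \pi\circ\psi_e=T_e,\qquad e=0,1. \tag{1}$$
*If $T_0=T_1$, one can take $w_0=w_1$.*

*Proof.* We store the registers in the fractional parts of the workloads. The integer parts record the control state and the names of the registers.

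Consider all instructions occurring in $T_0$ and $T_1$. Take a common set of arcs, cut also at $0$ and at $-t(i)$ for every shift $t$ and every $i$. Then $\langle x+t(i)\rangle-\langle x\rangle$ is constant on each arc. Number all cases of all instructions by $\kappa=1,\dots,\kappa_{\max}$, and put $L=(\kappa_{\max}+1)S$.

Call $(n,n+1]$ *cell $n$*. In case $\kappa$, assign to register $i$ the cell $n_\kappa(i)=\kappa S+i-1$, with one exception: if the operation sorts $(x(i),x(j))$, put $n_\kappa(j)=n_\kappa(i)$.

For an instruction $T$, define $\psi_T$ as follows. If $(q,x)$ is in case $\kappa$, form the numbers
$$n_\kappa(i)+\langle x(i)+t(i)\rangle,\qquad i=1,\dots,S,$$
where $t=0$ unless the operation is a shift. If the operation resets register $i$, replace the $i$-th number by $0$. Let $\psi_T(q,x)\in E_L$ be the ordered vector of these numbers.

For $u\in E_L$, put $v=u\vee\iota$, which is again ordered. The *pattern* of $u$ is the list of the cells containing $v(1),\dots,v(S)$. If $u=\psi_T(q,x)$, all its coordinates exceed $S$, except for at most one zero, so $v=u$. Its pattern depends only on $\kappa$. It also determines $\kappa$, because the largest cell has index in $[\kappa S,\kappa S+S-1]$.

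If $u$ has the pattern of a case $\kappa$, give $\pi(u)$ the new control state prescribed by $\kappa$. Read register $i$, modulo 1, from the coordinate of $v$ in cell $n_\kappa(i)$. A reset register is read from the zero coordinate. For a sort of $(x(i),x(j))$, read $x(i)$ from the first coordinate in the shared cell and $x(j)$ from the second. For all other patterns, put $\pi(u)=(q_0,v\bmod1)$ with a fixed $q_0\in Q$. By construction, $\pi\circ\psi_T=T$ for each instruction $T$.

Now cut $[0,L]$ at all points congruent modulo 1 to an endpoint of an arc, taking $\{0\}$ as the first interval. Consider the ordered vectors $v$ of one box. The pattern is fixed, so $\pi$ gives a fixed control state and a fixed permutation of the coordinates of $v$ modulo 1. The case of $T$ is then fixed too.

Hence each non-reset number in the definition of $\psi_T(\pi(u))$ equals the corresponding coordinate of $v$ plus a constant of $G$. A reset number equals $(v(i)-L)^+$ for the corresponding $i$. This defines a box translation $F\le L$, taken to be the identity on boxes without ordered vectors, such that
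$$\psi_T\circ\pi(u)=\overline{F(u\vee\iota)^+}.$$
Proposition 1 gives a word realizing $\psi_T\circ\pi$. We can use the same length for all instructions.

Finally, add identity instructions so that $T_0$ and $T_1$ have equally many. For $T_e=T^{(m)}\circ\dots\circ T^{(1)}$, concatenate the corresponding words. Then (1) holds with $\psi_e=\psi_{T^{(m)}}\circ T^{(m-1)}\circ\dots\circ T^{(1)}$. ∎

A *stationary run* of $(T_0,T_1)$ is a stationary sequence $(\varepsilon_k,\xi_k)_{k\in\mathbb Z}$, with the $\varepsilon_k$ independent fair bits, such that $\xi_{k+1}=T_{\varepsilon_k}(\xi_k)$ a.s.

**Lemma 3.** *Consider the input generated by the words of Proposition 2.*

1. *It has a weak solution if and only if there is a stationary run.*
2. *If it has a solution, there is a stationary run in which $\xi_0$ is a function of $\varepsilon$.*
3. *If $T_1^n\circ T_0$ is constant for some $n$, the queue couples.*

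*Proof.* A block solution lies in $E_L$ by Lemma 1, so $\xi_k=\pi(V_k)$ is a stationary run by (1). Conversely, a stationary run gives the block solution $V_{k+1}=\psi_{\varepsilon_k}(\xi_k)$. Assertions 1 and 2 follow from Lemma 2.

For assertion 3, the word $w_0w_1^{n+1}$ acts on $E_L$ as the constant map $\psi_1\circ T_1^n\circ T_0\circ\pi$. Let $K_0$ be an integer bounding $\sigma+D$ for all customers of $w_0$ and $w_1$. By Lemma 1, the word $w^*=w_0^{K_0+1}w_1^{n+1}$ acts on $E_{K_0}$ as a constant. By the same lemma, any string of at least $K$ of these customers maps $E_K$ into $E_{K_0}$.

Almost surely $w^*$ occurs in the input before time 0. So for all large $m$, the map $\varphi_{c_{-1}}\circ\dots\circ\varphi_{c_{-m}}$ is constant on $E_K$, with a value $W$ that depends neither on $m$ nor on $K$. This $W$ is a function of the input, and $W\circ\theta=\varphi_{c_0}(W)$. Every weak solution lies in $E_{K_0}$, by Lemma 1 applied to one-customer words, so it coincides with $(W\circ\theta^m)_m$. ∎

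### 5.3 A counter machine on three registers

Fix $\beta\in G\cap(0,1/3)$, which is necessarily irrational. Let $\beta=\rho_0>\rho_1>\cdots$ be the successive record minima of $(\langle j\beta\rangle)_{j\ge1}$, attained at times $1=j_0<j_1<\cdots$. Thus
$$j_{k+1}=\min\{j\ge1:\langle j\beta\rangle<\rho_k\}=\min\{j\ge1:\langle j\beta\rangle\le\rho_{k+1}\}. \tag{2}$$
We represent the integer $k$ by $\rho_k$.

We use three registers $y,x_1,x_2$. Say that $x_i$ is *split* if $y\in(-\beta,0]$ and $x_i\in(0,\beta]$ modulo 1. Instructions can test this. If $x_i-y=\gamma$ modulo 1, with $0<\gamma\le\beta$, then
$$x_i\text{ is split}\iff y\in(-\gamma,0]\iff x_i\in(0,\gamma]. \tag{3}$$

For nonempty $I\subset\{1,2\}$, the routine $\mathrm{Search}(\pm,I)$ repeatedly adds $\pm\beta$ to $y$ and to all $x_i$ with $i\in I$. It does so at least once, and stops as soon as some $x_i$ with $i\in I$ is split. We define two further routines.

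- $\mathrm{Inc}(i)$: reset $y$; run $\mathrm{Search}(-,\{i\})$; reset $x_i$; run $\mathrm{Search}(+,\{i\})$.
- $\mathrm{Compare}$: reset $y$; run $\mathrm{Search}(-,\{1,2\})$; record the answer "equal" if both $x_1$ and $x_2$ are split, and "unequal" otherwise; run $\mathrm{Search}(+,\{1,2\})$.

**Lemma 4.**

1. *From any initial values, if $\mathrm{Inc}(i)$ terminates, it leaves $x_i\in\{\rho_0,\rho_1,\dots\}$.*
2. *If $x_i=\rho_k$, then $\mathrm{Inc}(i)$ terminates with $x_i=\rho_{k+1}$, and each of its searches makes $j_{k+1}$ additions.*
3. *If $(x_1,x_2)=(\rho_k,\rho_l)$, then $\mathrm{Compare}$ terminates, restores $x_1$ and $x_2$, and answers "equal" if and only if $k=l$.*

*Proof.* 1. The second search starts from $x_i=0$ and $y=-\gamma$, with $0\le\gamma<\beta$. If $\gamma=0$, then $x_i=y$ forever and the search does not stop. Otherwise, by (3), it stops at the first $j\ge1$ with $\langle j\beta\rangle\le\gamma$. This is a record time, and then $x_i=j\beta$.

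2. By (2) and (3), the first search stops after $j_{k+1}$ additions, with $y=-\rho_{k+1}$. The second has $\gamma=\rho_{k+1}$, so it also stops after $j_{k+1}$ additions, with $x_i=\rho_{k+1}$.

3. Put $m=\min(k,l)$. The first search stops after $j_{m+1}$ additions, with $y=-\rho_{m+1}$. At that point $x_1$ is split if and only if $\rho_{m+1}<\rho_k$, that is, $k=m$. Likewise $x_2$ is split if and only if $l=m$. The second search retraces the first. No register is split at an intermediate position, and both are split at the initial one, so it stops there. ∎

**Proposition 3.** *From a two-counter machine $\mathcal C$ one can construct a finite set $Q_0$, an instruction $N$ on $Q_0\times\mathbb T^3$, a control state $h$ on which $N$ is the identity, and a state $\xi_*$ with control state different from $h$, such that:*

1. *the $N$-orbit of $\xi_*$ reaches $h$ if and only if $\mathcal C$ halts;*
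2. *along every $N$-orbit that never reaches $h$, whatever its initial state, $\inf\langle y\rangle=0$.*

*Proof.* If the counters of $\mathcal C$ equal $k_1,k_2$ after $t$ steps, encode them by $n=2^{k_1}3^{k_2}5^t$. A step multiplies $n$ by one of the fractions
$$P/R\in\{10/1,\ 15/1,\ 5/1,\ 5/2,\ 5/3\},$$
where $R$ divides $n$. The fraction and the next line are determined by the current line and by $n\bmod6$. Note that $P>R$ always.

Consider the following flowchart. Its finite memory holds a line of $\mathcal C$ and a residue $\eta$ modulo 6.

> **(a)** If the current line halts, go to $h$. Otherwise determine $P/R$ and the next line from the current line and $\eta$, and set $\eta=0$.
>
> **(b)** Perform a *round*: run $\mathrm{Inc}(1)$ $P-R$ times, run $\mathrm{Inc}(2)$ $P$ times, add $P$ to $\eta$, and run $\mathrm{Compare}$. Repeat rounds until the answer is "equal".
>
> **(c)** Set $x_2=\rho_0$ by a reset and a shift, move to the next line, and return to (a).

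Let $Q_0$ consist of $h$ and the positions in this flowchart together with the memory contents, the bounded repetitions being written out. Let $N$ perform one elementary step. Let $\xi_*$ be position (a), with the first line of $\mathcal C$, $\eta=1$ and $(y,x_1,x_2)=(0,\rho_1,\rho_0)$.

Suppose that (a) is entered with $(x_1,x_2)=(\rho_n,\rho_0)$ and $\eta=n\bmod6$. By Lemma 4, after $m$ rounds,
$$x_1=\rho_{n+m(P-R)},\qquad x_2=\rho_{mP},\qquad \eta=mP\bmod 6 .$$
The registers agree exactly when $m=n/R$. Thus (a) is next entered with $n$ replaced by $nP/R$. This proves assertion 1.

Now take any orbit that avoids $h$. We claim that it contains an infinite search or arbitrarily long searches. If every search terminates, the orbit goes through infinitely many complete rounds. By Lemma 4(1), both $x_1$ and $x_2$ are record values after the increments of the first complete round. By Lemma 4(2–3), they are record values at every later call of $\mathrm{Inc}$ or $\mathrm{Compare}$, and the index of $x_1$ increases in each round. Since $j_k\to\infty$, the claim follows.

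During a search, $y$ visits consecutive points of an orbit of the rotation by $\beta$ or $-\beta$. For each $\epsilon>0$, every sufficiently long piece of such an orbit meets $(0,\epsilon)$. This proves assertion 2. ∎

### 5.4 The undecidability results

In each proof we define two programs and take the words given by Proposition 2. Registers that are not named are called *spare*. The program $\mathrm{Restart}$ sets the component in $Q_0\times\mathbb T^3$ to $\xi_*$, resets the spare registers, and changes nothing else. It consists of resets followed by one shift. It can be made conditional on the control state being $h$, by changing that state only in its last instruction.

All the constructions are effective in $\mathcal C$. Indeed, the programs use only the constants $0,\pm\beta,\rho_1$. Besides integer arithmetic, Propositions 1 and 2 therefore require only the order of finitely many fixed elements of $G$ and an integer bound on $|\alpha|$. This finite information does not depend on $\mathcal C$, so $\alpha$ need not be computable.

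*Proof of Theorem 1.* Add a fourth register $z$. Let $T_0=T_1=T$ be the program

> sort $(z,y)$; apply $N$; if the control state is $h$, run $\mathrm{Restart}$.

Suppose that $\mathcal C$ halts. The $N$-orbit of $\xi_*$ reaches $h$ after finitely many steps. Choose $z$ with $\langle z\rangle$ smaller than all values of $\langle y\rangle$ along this orbit. The sorts then have no effect, so $(\xi_*,z)$, with zero spare registers, is a periodic point of $T$. The uniform law on its orbit gives a stationary run. By Lemma 3, there is a weak solution.

Suppose that $\mathcal C$ does not halt, and that there is a stationary run. Only the sort modifies $z$, so $\langle z_k\rangle$ is nonincreasing, hence a.s. constant in time. Thus the sorts have no effect, and
$$\langle y_k\rangle\ge\langle z_0\rangle>0\quad\text{for all }k. \tag{4}$$
After a restart the run follows the $N$-orbit of $\xi_*$, so it never restarts again. Whether or not a restart occurs, the run eventually follows an $N$-orbit that avoids $h$. Then (4) contradicts Proposition 3(2). By Lemma 3, there is no weak solution. ∎

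*Proof of Theorem 2.* Add a bit $\delta$ to the control state, and define

> $T_0$: run $\mathrm{Restart}$; flip $\delta$.
>
> $T_1$: apply $N$; flip $\delta$; if the state in $Q_0$ is $h$, set $\delta=0$.

If $\mathcal C$ halts, then $N^n(\xi_*)$ has control state $h$ for some $n\ge1$. So $T_1^n\circ T_0$ is constant, and the queue couples by Lemma 3.

Suppose that $\mathcal C$ does not halt. Let $\ell_k<\infty$ be the number of consecutive ones immediately preceding index $k$ in $\varepsilon$. In any stationary run, the component in $Q_0\times\mathbb T^3$ at time $k$ is $N^{\ell_k}(\xi_*)$, and the spare registers are zero. So $h$ is never reached, and $\delta_{k+1}=1-\delta_k$. Conversely, these formulas define a stationary run when $\delta_0$ is a fair bit independent of $\varepsilon$. Hence a weak solution exists.

We conclude by the parity obstruction familiar from loss systems [3, Chapter 2]. If there were a solution, Lemma 3 would give a stationary run with $\delta_0$ a function of $\varepsilon$. This function is invariant under the square of the Bernoulli shift, which is ergodic. So $\delta_0$ is deterministic. This is impossible, since $\delta_1=1-\delta_0$ has the same law. ∎

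*Proof of Theorem 3.* Add a fourth register $z$, and define

> $T_0$: sort $(z,y)$; run $\mathrm{Restart}$.
>
> $T_1$: apply $N$; if the control state is $h$, reset $z$.

If $\mathcal C$ halts, then $T_1^n\circ T_0$ is constant for some $n$, and the queue couples.

Suppose that $\mathcal C$ does not halt, and that there is a stationary run. As before, its component in $Q_0\times\mathbb T^3$ is $N^{\ell_k}(\xi_*)$, so $z$ is never reset. Hence $\langle z_k\rangle$ is nonincreasing, and a.s. constant in time. Almost surely, every string $01^m0$ occurs in $\varepsilon$. The sort at its final zero shows that $\langle z_0\rangle$ is at most the value of $\langle y\rangle$ in $N^m(\xi_*)$. By Proposition 3(2), these values have infimum zero, whereas $\langle z_0\rangle>0$. So there is no stationary run, and no weak solution. ∎

### 5.5 The explicit example

*Proof of Theorem 4.* **Assertion 1.** Let $f=\varphi_w$. There is a finite partition of $\mathbb R_+$ into intervals on each of which $f$ is constant or a translation. By Lemma 2, it suffices to find an $f$-invariant probability.

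The orbit $u_k=f^k(0)$ is bounded by Lemma 1. If it is eventually periodic, we are done. Otherwise its points are distinct, so it visits each interval of constancy at most once. For each $m$, the differences $u_{k+j}-u_k$ with $1\le j\le m$ then lie in a finite set not containing zero. Every sufficiently short interval is therefore visited with upper frequency at most $1/m$.

It follows that any weak limit $\mu$ of the empirical measures of the orbit has no atom. So $f$ is continuous $\mu$-a.e., and the Krylov–Bogolyubov argument shows that $\mu$ is invariant.

**Assertion 2.** Suppose that there is a weak solution. Its workloads are bounded, by Lemma 1. Call the customers with service time $S$ *ordinary*, and the others *special*.

We first show that every ordinary customer $n$ is served. Consider a server whose release time exceeds her deadline $n+S$. Let $m<n$ be the last customer assigned to it, who exists because workloads are bounded. Then $m+S+\sigma_m>n+S$, that is, $n-m<\sigma_m$. Customer $n-S$ is ordinary and $s<S+1$, so $n-m\le S-1$. There are thus at most $S-1$ such servers, and customer $n$ is served.

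Let $V_k$ be the workloads at the beginnings of the periods, as in Lemma 2, and put $A_k=\{V_k(1)>S-1\}$. Suppose that $A_k$ holds, write $u=V_k$, and count time from the beginning of that period.

No server idles before the last arrival of the period. A server that takes a customer gets a release time above $2S-1$, which is the last deadline of the period. So the ordinary customers go to the servers with workloads $u(1),\dots,u(S-1)$, and the special customer is served if and only if $u(S)\le2S-1$. Therefore
$$V_{k+1}=\overline{\big(u(1),\dots,u(S-1),g(u(S))\big)},\qquad g(x)=x-S+s1_{\{x\le2S-1\}}. \tag{5}$$
Since $g(x)>S-1$ whenever $x>S-1$, we have $A_k\subset A_{k+1}$. By stationarity, all the $A_k$ coincide a.s. with one event $A$.

If the special customer of period $k$ is lost, all release times exceed $2S-1$, and $A_{k+1}$ holds. So outside $A$, no customer is ever lost. The total workload then grows by at least $(S-1)S+s-S^2=s-S>0$ in each period, which contradicts boundedness. Hence $A$ is almost sure.

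By (5), the sum of the $S-1$ smallest coordinates of $V_k$ is nonincreasing, hence constant in time. This forces $g(V_k(S))\ge V_k(S-1)$ for every $k$. The first $S-1$ coordinates therefore never change, and
$$g^k(V_0(S))=V_k(S)\ge V_0(1)>S-1,\qquad k\ge0. \tag{6}$$
However, $g$ brings every $x>S-1$ into $(S-1,S-1+s]$, where it acts as the rotation by $-S$ modulo $s$. As $s$ is irrational, every orbit of this rotation is dense, and so has infimum $S-1$. This contradicts (6). ∎
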